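# Asymptotic normality and simultaneous confidence bands for the data-driven P-spline smoother in P-Spline-GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit distribution of the P-spline smoother of log squared returns is studied. Feng and Härdle (2020) proved pointwise asymptotic normality for a known mean, a non-random penalty, $o(\sqrt n)$ knots and mixing returns with finite fourth moments. It is shown here that normality holds as soon as an explicit effective sample size diverges and, for the usual innovation laws, only then. Any number of knots, every strictly stationary GARCH or APARCH model and every EGARCH model with square summable coefficients is allowed. The bias, the variance and the optimal penalty are found in closed form. The limit theorem is then extended to the smoother with an estimated mean, a selected penalty and unknown short or long memory. This yields asymptotically exact simultaneous confidence bands for the whole observation period.

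## 1 Introduction

Penalized splines (P-splines; Eilers and Marx, 1996) are a standard tool for estimating a smooth trend. For independent errors, rates of convergence are given by Claeskens et al. (2009) and Xiao (2019). Equivalent kernels are derived by Li and Ruppert (2008), Wang et al. (2011), Xiao et al. (2012) and Schwarz and Krivobokova (2016), and confidence bands by Krivobokova et al. (2010).

Less is known for time series. Serra et al. (2018) treat data-driven smoothing splines with Gaussian short memory errors. For kernel-type estimators, Robinson (1997) proves a studentized pointwise limit theorem under linear errors of unknown memory, and Wu and Zhao (2007) construct simultaneous bands under short memory. The amount of smoothing under long memory is discussed by Hall et al. (1995), Beran and Feng (2002) and Caron Parte et al. (2026).

Feng and Härdle (2020), hereafter FH20, extend the Spline-GARCH of Engle and Rangel (2008) by applying P-splines to the log squared returns. Their main limit result, Theorem 3, states that the smoother is asymptotically normal at a single point. It needs $o(\sqrt n)$ knots, a non-random penalty of a prescribed order, finite fourth moments and exponential mixing. The mean return is treated as known, and the constants in the bias and variance are left open. Kernel estimators of the same scale function are studied by Feng (2004), Jiang et al. (2021) and, under weaker moment conditions, Koo and Linton (2015). Their limit distributions are also pointwise.

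We improve the theorem of FH20 in two steps. Our Theorem 3 replaces its conditions on the knots and the penalty by a single necessary and sufficient condition. It needs neither mixing nor a moment condition on the returns, and it admits long memory. Our Theorem 4 treats the estimator as it is computed from data, with the mean, the penalty, the variance factor and the memory parameter all estimated. It gives a studentized limit theorem and asymptotically exact simultaneous bands for the true trend. We know of no earlier result of this kind for penalized splines with dependent errors. On the way we obtain an asymptotically exact formula for the optimal penalty, which FH20 pose as an open question in their Remark A.1.

Several ideas are borrowed. Exponential bounds for smoothing spline weights are due to Nychka (1995), and our cut-off argument comes from finite element theory (Douglas et al., 1975). Rice and Rosenblatt (1983) found that the boundary dominates the integrated squared bias of a cubic smoothing spline. Strong approximation and block differences are used as in Wu and Zhao (2007). Raising the degree for inference is in the spirit of Calonico et al. (2018).

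Section 2 describes the weights, bias and variance of the smoother. Section 3 deals with the smoothing parameter. The main results are in Section 4, and Section 5 concludes. All proofs are in the appendix.

## 2 The P-spline smoother under short and long memory

### 2.1 The nonparametric time series model

Let
$$y_t=m(\tau_t)+\zeta_t,\qquad \tau_t=(t-0.5)/n,\quad t=1,\dots,n, \tag{1}$$
where $\zeta_t$ is stationary with mean zero. Fix a degree $p\ge1$ and put $q=p+1$. For $H\in[1/2,1)$ let $B_H$ be a standard fractional Brownian motion and $Z_t=B_H(t)-B_H(t-1)$. Let $\Sigma_H$ be the covariance matrix of $Z=(Z_1,\dots,Z_n)'$, and put $\nu=2-2H$.

The positive constants $c$ and $C$ may change from line to line. We write "whp" for "with probability tending to one".

**A1.** *$m\in C^q[0,1]$.*

**A1′.** *$m\in C^{q+1}[0,1]$ and $J=m^{(q)}(0)^2+m^{(q)}(1)^2>0$.*

**A2.** *For some $H\in[1/2,1)$, $\sigma>0$ and $\rho\in(0,1/2)$, $\operatorname{var}(\zeta_1+\dots+\zeta_L)=\sigma^2L^{2H}\{1+O(L^{-\rho})\}$.*

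Under short memory $H=1/2$ and $\sigma^2=2\pi c_f$, where $c_f$ is the spectral density at zero. In applications the available series $\tilde y_t$ may be a perturbation of $y_t$. The next condition allows for this.

**A2′.** *A2 holds. For every $\vartheta>0$, the series $\tilde y_t$ can be defined jointly with $Z$ so that $R_t=\tilde y_t-m(\tau_t)-\sigma Z_t$ satisfies, whp,*
$$\Big|\sum_{t\in I}R_t\Big|\le n^{\vartheta}\big(|I|^{H-\rho}+|I|\,n^{-1/2}\big)\quad\text{for all intervals } I\subset\{1,\dots,n\}. \tag{2}$$

Whenever A2′ is assumed, all estimators are computed from $\tilde y$. Theorem 2 verifies A2′ for the volatility models.

### 2.2 The weights, the bias and the variance

Take $K\ge1$ knots $x_i=i\delta$, where $\delta=1/(K+1)$. We allow $K>n$. For $\lambda>0$ the smoother $\hat m_\lambda$ minimizes
$$\sum_{t=1}^n\{y_t-f(\tau_t)\}^2+\lambda\sum_{i=1}^K\theta_{p+i}^2\quad\text{over}\quad f(x)=\sum_{j=0}^p\theta_jx^j+\sum_{i=1}^K\theta_{p+i}(x-x_i)_+^p. \tag{3}$$
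Our $\lambda$ is the $\lambda^*$ of FH20. Let $\mathbf t(x)$ be the vector of basis functions, $T$ the design matrix and $D=\operatorname{diag}(\mathbf 0_q,\mathbf 1_K)$. Then
$$\hat m_\lambda(\tau)=\sum_t s_t(\tau)y_t,\qquad s_t(\tau)=\frac{w(\tau,\tau_t)}n,\qquad w(\tau,x)=n\,\mathbf t(\tau)'(T'T+\lambda D)^{-1}\mathbf t(x). \tag{4}$$
Write $s(\tau)$ for the vector of weights, $S_\lambda$ for the smoother matrix, and $m_\lambda(\tau)=\sum_ts_t(\tau)m(\tau_t)$. Define
$$b=\Big\{\frac{\lambda}{(p!)^2\,n(K+1)}\Big\}^{1/(2q)},\qquad \bar b=\min\{1,\max(b,\delta)\},\qquad N=n\bar b. \tag{5}$$
The first lemma shows that $\bar b$ acts as a bandwidth and $N$ as an effective sample size.

**Lemma 1.** *There are $N_0,C,c>0$, depending only on $p$, such that whenever $N\ge N_0$,*
$$|\partial_\tau^a\partial_x^jw(\tau,x)|\le C\,\bar b^{-1-a-j}e^{-c|\tau-x|/\bar b},\qquad a\in\{0,1\},\quad 0\le j\le p,\quad \tau,x\in[0,1]. \tag{6}$$
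*Derivatives at knots are one-sided. Under A1, $\sup_\tau|m_\lambda(\tau)-m(\tau)|=O(\bar b^q)$. Under A2, $\operatorname{var}\hat m_\lambda(\tau)\asymp N^{-\nu}$ uniformly in $\tau$ as $N\to\infty$.*

The exact constants involve three kernels. Let $W$ have Fourier transform $\mathcal FW(\omega)=(1+\omega^{2q})^{-1}$. Let $\Pi$ be the Butterworth polynomial, that is, the monic polynomial whose zeros are the $q$ zeros of $1+(-1)^qz^{2q}$ with negative real part. Let $F$ have Laplace transform $1/\Pi$, and put
$$G=-F^{(q)},\qquad \Psi=(-1)^pF^{(p)}\qquad\text{on }[0,\infty).$$
Then $\Psi(0)=(-1)^p$. With $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, write
$$\|f\|_H^2=\operatorname{var}\int f\,dB_H=c_H\int|\mathcal Ff(\omega)|^2|\omega|^{1-2H}d\omega .$$
We have
$$\kappa_B:=\int_0^\infty\Psi^2=\frac1{2q\sin\frac{\pi}{2q}},\qquad \kappa_V:=\|W\|_H^2=\frac{2\pi c_H\,(1-\frac{\nu}{2q})}{2q\sin\frac{\pi\nu}{2q}}, \tag{7}$$
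and $\|G\|_H^2=2q\kappa_V$ if $H=1/2$.

**Lemma 2.** *Let $\Delta_n=b+\delta/b+(nb)^{-1}\to0$ and $\tau^\circ=\min(\tau,1-\tau)$. Under A1, uniformly in $\tau\in[0,1]$,*
$$m_\lambda(\tau)-m(\tau)=b^qm^{(q)}(\tau)\Big\{\Psi\Big(\frac\tau b\Big)+(-1)^q\Psi\Big(\frac{1-\tau}b\Big)\Big\}+O\big\{\delta^q+b^q\varpi(b)+\Delta_nb^qe^{-c\tau^\circ/b}\big\}, \tag{8}$$
*where $\varpi$ is the modulus of continuity of $m^{(q)}$. Under A2, uniformly in $\tau$,*
$$\operatorname{var}\hat m_\lambda(\tau)=\sigma^2(nb)^{-\nu}\big\{\kappa_V+O(\Delta_n^\rho+e^{-c\tau^\circ/b})\big\}. \tag{9}$$
*At $\tau\in\{0,1\}$ the braces in (9) equal $\|G\|_H^2+O(\Delta_n^\rho)$.*

Thus a bias of order $b^q$ occurs only near the two endpoints.

## 3 The algorithm for selecting the smoothing parameter

### 3.1 Estimating $\sigma$ and $H$

Split the series into consecutive blocks of length $L$, dropping an incomplete last block. Let $\hat V_L$ be the average squared difference of neighbouring block sums. With $L=\lfloor\sqrt n\rfloor$ put
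$$\hat H=\tfrac12\log_2(\hat V_{2L}/\hat V_L),\qquad \hat\sigma^2=\hat V_L\big/\big\{(4-4^{\hat H})L^{2\hat H}\big\}, \tag{10}$$
where $\hat H$ is first truncated to $[1/2,1-1/n]$. No pilot fit is needed. Under A1 and A2′,
$$|\hat H-H|+|\hat\sigma-\sigma|=O_p(n^{-c}). \tag{11}$$

### 3.2 The main algorithm

Let $\|\cdot\|_n^2$ denote the mean square over the design points. The mean averaged squared error in model (1) is $M(\lambda)=B(\lambda)+V(\lambda)$, where
$$B(\lambda)=\|m_\lambda-m\|_n^2,\qquad V(\lambda)=E\|S_\lambda\zeta\|_n^2 .$$
Let $\Lambda$ be the set of $\lambda$ for which $nb$ is an integer in $[\sqrt n,n]$. We select
$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \mathcal C(\lambda),\qquad \mathcal C(\lambda)=\|\tilde y-S_\lambda\tilde y\|_n^2+2\hat\sigma^2n^{-1}\operatorname{tr}(S_\lambda\Sigma_{\hat H}). \tag{12}$$
This is the criterion of Mallows (1973) with a fractional noise as working covariance. See Li (1986) for its optimality under independent errors. The following condition admits the number of knots suggested after A4′ in FH20, and any larger number.

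**A3.** *$K\ge n^{1/(2q)}$.*

Define
$$\lambda_0=(p!)^2n(K+1)b_0^{2q},\qquad b_0=\Big\{\frac{\nu\sigma^2\kappa_V}{(2q+1)\kappa_BJ\,n^{\nu}}\Big\}^{1/(2q+1+\nu)}. \tag{13}$$

**Theorem 1.**

*i) Under A1′, A2 and A3, every minimizer $\lambda_{\rm opt}$ of $M$ over $(0,\infty)$ satisfies $\lambda_{\rm opt}/\lambda_0=1+O(n^{-c})$.*

*ii) Let A1 and A2′ hold, with $K$ arbitrary. For every $\vartheta>0$ there is $c>0$ such that, whp, $M(\hat\lambda)\le(1+n^{-c})\min_\Lambda M+n^{-\nu+\vartheta}$.*

*iii) Under A1′, A2′ and A3, $\hat\lambda/\lambda_0=1+O_p(n^{-c})$.*

Under short memory, part i) reads
$$\lambda_{\rm opt}\sim(p!)^2(K+1)\,n^{1/(p+2)}\Big\{\frac{(2p+1)\,2\pi c_f}{(2p+2)(2p+3)\,J}\Big\}^{(p+1)/(p+2)}. \tag{14}$$
FH20 use an approximation of $\lambda_{\rm opt}$ adapted from Wand (1999) and suspect that it is suboptimal. Remark A.1 shows that its ratio to $\lambda_{\rm opt}$ tends to zero. This is why we use (12).

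## 4 Application to the Semi-GARCH models

Let the returns be
$$r_t=\mu+\sqrt{v(\tau_t)h_t}\,\varepsilon_t, \tag{15}$$
with $v$ positive and continuous. Then $y_t=\ln\{(r_t-\mu)^2\}$ follows (1) with
$$m=\ln v+E\ln(h_1\varepsilon_1^2),\qquad \zeta_t=\eta_t+\varsigma_t,$$
where $\eta_t$ and $\varsigma_t$ are the centred versions of $\ln h_t$ and $\ln\varepsilon_t^2$. In practice one smooths $\hat y_t=\ln\{(r_t-\bar r)^2\}$. As the logarithm is singular at zero, this replacement needs a justification.

**A4.** *The $\varepsilon_t$ are i.i.d. with mean zero, variance one and a bounded density. One of the following holds.*

*(G) $h_t$ is the strictly stationary solution of the APARCH equation*
$$h_t^{\iota/2}=\alpha_0+\sum_{i=1}^{k_0}\big\{\alpha_i(|\varepsilon_{t-i}|-\gamma_i\varepsilon_{t-i})^\iota+\beta_i\big\}h_{t-i}^{\iota/2},$$
*with $\alpha_0,\iota>0$, $\alpha_i,\beta_i\ge0$, $|\gamma_i|\le1$ and a negative top Lyapunov exponent.*

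*(E) $\ln h_t=\alpha_0+\sum_{j\ge1}\psi_jg(\varepsilon_{t-j})$, where $\sum\psi_j^2<\infty$ and $g(x)=\gamma_1x+\gamma_2(|x|-E|\varepsilon_1|)$ with $(\gamma_1,\gamma_2)\ne(0,0)$.*

GARCH is case (G) with $\iota=2$ and $\gamma_i=0$. The Lyapunov condition is equivalent to strict stationarity (Bougerol and Picard, 1992; Pan et al., 2008). A bounded density is also implicit in the proof of Theorem 2 of FH20. For the data-driven results we use two more conditions.

**A4′.** *A4 holds. In case (E), $\varepsilon_1$ has moments of all orders, and either $\psi_j$ decays geometrically or $\psi_j=c_\psi j^{d-1}+O(j^{d-2})$ with $c_\psi\ne0$ and $0<d<1/2$.*

**A5.** *$Eh_1^s<\infty$ for every $s\in(-\infty,1)$.*

The last case of A4′ contains the FIEGARCH model of Bollerslev and Mikkelsen (1996). A5 is needed only when $\mu$ is estimated. In case (G) it holds whenever the variance is finite, and also for IGARCH(1,1). In case (E) it holds if the moment generating function of $\varepsilon_1$ is finite everywhere.

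**Theorem 2.** *Let A4′ hold.*

*i) A2′ holds for $\tilde y_t=y_t$, with $H=d+1/2$ in the FIEGARCH case and $H=1/2$ otherwise. In particular, $\sigma>0$.*

*ii) Under A5, A2′ also holds for $\tilde y_t=\hat y_t$, with the same $H$ and $\sigma$.*

Our first main result gives the exact range of asymptotic normality for the smoother of $y_t$.

**Theorem 3.** *Let A4 hold. Let $K$, $\lambda$ and $\tau\in[0,1]$ be arbitrary non-random sequences with $N\ge N_0$.*

*i) If $N\to\infty$, then*
$$\frac{\hat m_\lambda(\tau)-m_\lambda(\tau)}{\sqrt{\operatorname{var}\hat m_\lambda(\tau)}}\xrightarrow{\mathcal D}\mathcal N(0,1). \tag{16}$$

*ii) If the density of $\varepsilon_1$ is bounded away from zero near the origin, then (16) implies $N\to\infty$.*

*iii) Let A1 and A4′ hold, $\Delta_n\to0$ and $b^q(nb)^{\nu/2}=O(1)$. Then, for fixed $\tau\in(0,1)$,*
$$(nb)^{\nu/2}\{\hat m_\lambda(\tau)-m(\tau)\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2\kappa_V),$$
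*and at the right endpoint*
$$(nb)^{\nu/2}\{\hat m_\lambda(1)-m(1)+b^qm^{(q)}(1)\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2\|G\|_H^2).$$

Since $N\ge n/(K+1)$, part i) contains Theorem 3 of FH20. The condition in ii) holds for the normal, $t$ and generalized error distributions and their skewed versions. Part iii) shows that no bias term is needed in the interior, even at the optimal rate for $C^q$.

The normalization in FH20 needs a comment. They take $\lambda$ of order $n^{2/(2p+3)}$ and $K\gg n^{1/(2p+3)}$. By (5), $\bar b=o(n^{-1/(2p+3)})$, so by Lemma 1 their variance constants $V_{n,\lambda_n}$ diverge. For such $K$, the rate $n^{-(p+1)/(2p+3)}$ is attained with $\lambda\asymp Kn^{1/(2p+3)}$.

Now let the penalty $\tilde\lambda$ depend on the data, and let $\mathcal T\subset[0,1]$ be a non-random, non-empty closed set, which may depend on $n$. With the weights evaluated at $\tilde\lambda$, put
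$$\widehat{\rm se}(\tau)=\hat\sigma\{s(\tau)'\Sigma_{\hat H}s(\tau)\}^{1/2}.$$
Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile, given the data, of
$$\sup_{\tau\in\mathcal T}\frac{|s(\tau)'Z^*|}{\{s(\tau)'\Sigma_{\hat H}s(\tau)\}^{1/2}},\qquad Z^*\sim\mathcal N(0,\Sigma_{\hat H}).$$
It can be simulated without fitting a volatility model. The second main result is as follows.

**Theorem 4.** *Let A1 and A2′ hold. In particular, one may take $\tilde y_t=\hat y_t$ under A1, A4′ and A5. Let $K$ be arbitrary. Suppose that $\tilde\lambda/\lambda_n=1+o_p(1/\ln n)$, where $\lambda_n$ is non-random and its effective sample size satisfies $n^c\le N\le n^{1-c}$.*

*i) For every non-random sequence $\tau\in\mathcal T$ and every $\alpha\in(0,1)$,*
$$\{\hat m_{\tilde\lambda}(\tau)-m_{\tilde\lambda}(\tau)\}/\widehat{\rm se}(\tau)\xrightarrow{\mathcal D}\mathcal N(0,1), \tag{17}$$
$$P\big\{|\hat m_{\tilde\lambda}(\tau)-m_{\tilde\lambda}(\tau)|\le\hat c_\alpha\,\widehat{\rm se}(\tau)\ \text{ for all }\tau\in\mathcal T\big\}\to1-\alpha. \tag{18}$$

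*ii) If $\bar b^qN^{\nu/2}\sqrt{\ln n}\to0$ at $\lambda_n$, then (17) and (18) hold with $m$ in place of $m_{\tilde\lambda}$.*

*iii) Under A1′ and A3, the selector $\tilde\lambda=\hat\lambda$ satisfies the hypothesis. If $\mathcal T\subset[b_0\ln^2n,\,1-b_0\ln^2n]$, then (17) and (18) hold with $m$ in place of $m_{\hat\lambda}$.*

*iv) Under A1′ and A3, let $\hat b$ be the value of $b$ at $\hat\lambda$. Refit with degree $p+1$, the same knots and the penalty $(q!)^2n(K+1)\hat b^{2q+2}$. For this smoother, (17) and (18) hold with centre $m$ and $\mathcal T=[0,1]$.*

By iii), the risk-optimal data-driven fit needs neither undersmoothing nor bias correction away from the endpoints. Part iv) includes the right endpoint, on which forecasts of value at risk are based. If only A1 and A3 hold, part ii) applies to the data-driven rule $b=n^{-\hat\nu/(2q+\hat\nu)}/\ln n$, where $\hat\nu=2-2\hat H$. By (11), this again gives an asymptotically exact band for $m$ on $[0,1]$.

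## 5 Concluding remarks

The P-spline smoother of the log squared returns is asymptotically normal whenever its effective sample size diverges. The normal approximation survives the estimation of the mean, the penalty and the memory parameter, and it holds uniformly over the observation period.

Some questions remain. As in FH20, the results concern $m$, that is, $\ln v$ up to an additive constant. The limit law at the particular selector $\hat\lambda$ is proved only under A1′ and A3. The FIGARCH model is not covered, and the finite sample coverage of the bands has not been examined.

## Appendix. Proofs of the results

Besides textbook facts, we use two published results.

**(R1)** (Berkes et al., 2014, Corollary 2.1.) Let $X_t$ be a fixed function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, centred and with all moments finite. Obtain $X_t^*$ by replacing $\varepsilon_0$ with an independent copy. Suppose that $E|X_t-X_t^*|^k$ decays geometrically for every $k$. Then for every $\vartheta>0$, on a suitable space with a Brownian motion $\mathbb B$,
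$$\sum_{t\le n}X_t-\sigma_X\mathbb B(n)=o(n^\vartheta)\quad\text{a.s.},\qquad \sigma_X^2=\sum_{l}\operatorname{cov}(X_0,X_l).$$

**(R2)** (Chernozhukov et al., 2014, Corollary 2.1.) Let $X$ be a separable centred Gaussian process with unit variances and $U=\sup|X|<\infty$ a.s. Then $P(|U-x|\le u)\le4u(EU+1)$ for all $x$ and all $u\ge0$.

**Proof of Lemma 1.** For a spline $f$ as in (3), let $[f]_i=p!\,\theta_{p+i}$ be the jump of $f^{(p)}$ at $x_i$. Let $\langle\cdot,\cdot\rangle_n$ be the inner product belonging to $\|\cdot\|_n$, and put
$$\langle f,\phi\rangle_\lambda=\langle f,\phi\rangle_n+b^{2q}\delta^{-1}\sum_i[f]_i[\phi]_i .$$
The Gram matrix of this form is $(T'T+\lambda D)/n$. Hence $w_\tau=w(\tau,\cdot)$ satisfies
$$\langle w_\tau,\phi\rangle_\lambda=\phi(\tau)\quad\text{for every spline }\phi. \tag{A.1}$$

*Local bounds.* Let $L=\lfloor\bar b/\delta\rfloor$ and $\ell=L\delta\in(\bar b/2,\bar b]$. Split $[0,1]$ into blocks $I_1,I_2,\dots$, closed on the left. Each consists of $L$ knot intervals, except that the last has between $L$ and $2L-1$. Let $E_k(f)$ be the contribution to $\langle f,f\rangle_\lambda$ of the design points and knots in $I_k$. We claim that, for $j\le p$,
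$$b^q\sum_{x_i\in I_k}|[f]_i|\le C\{\bar bE_k(f)\}^{1/2},\qquad \sup_{I_k}|f^{(j)}|\le C\bar b^{-j-1/2}E_k(f)^{1/2}. \tag{A.2}$$

The first bound is the Cauchy–Schwarz inequality. For the second, write $f=f_0+f_1$ on $I_k$. Here $f_0$ is a polynomial, and $f_1$ is the sum of $[f]_i(x-x_i)_+^p/p!$ over the knots interior to $I_k$. If $L=1$, then $f_1=0$. If $L\ge2$, then $b\ge\bar b$, and the first bound shows that $f_1$ obeys the second.

By Markov's inequality for polynomials, $|f_0|$ is at least half its maximum on a subinterval of length $c\bar b$. For large $N_0$ this subinterval contains at least $cN$ design points. Thus
$$\sup_{I_k}f_0^2\le CN^{-1}\sum_{\tau_t\in I_k}f_0(\tau_t)^2\le CE_k(f)/\bar b .$$
Markov's inequality also bounds the derivatives of $f_0$, and (A.2) follows.

*Decay.* Let $\tau\in I_{k_1}$, $f=\partial_\tau^aw_\tau$ and $E_k=E_k(f)$. By (A.1), $\langle f,\phi\rangle_\lambda=\phi^{(a)}(\tau)$. Taking $\phi=f$ and using (A.2) gives $\langle f,f\rangle_\lambda\le C\bar b^{-1-2a}$.

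Consider a block $I_k$ with $k\ge k_1+q+1$ and left endpoint $z$. As there is more than one block, $\bar b<1$ and so $b\le\bar b$. Let $f_0$ now be the polynomial piece of $f$ just left of $z$. Put
$$\phi(x)=\sum_{l=1}^q\frac{c_l}L\sum_{x_i\in I_{k-l}}(x-x_i)_+^p+\sum_{x_i\ge z}\frac{[f]_i}{p!}(x-x_i)_+^p .$$
At $x=z+\ell u$ with $u\ge0$, the double sum equals $\ell^p\mathcal A\{\sum_lc_l(u+l)^p\}$, where $\mathcal A\chi(u)=L^{-1}\sum_{j=0}^{L-1}\chi(u-j/L)$.

On polynomials of degree at most $p$, the operator $\mathcal A-\mathrm{id}$ is nilpotent and bounded uniformly in $L$. So $\mathcal A^{-1}$ is uniformly bounded. The polynomials $(u+l)^p$, $l=1,\dots,q$, form a basis. We can therefore make the double sum equal to $f_0$ on $[z,1]$, and by (A.2) the coefficients satisfy $|c_l|\le C\bar b^{-p-1/2}E_{k-1}^{1/2}$.

With this choice, $\phi$ vanishes near $\tau$ and has the same values and jumps as $f$ on $[z,1]$. Moreover,
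$$\sum_{l=1}^qE_{k-l}(\phi)\le C\{1+(b/\bar b)^{2q}\}E_{k-1}\le CE_{k-1}.$$
Put $\bar E_k=\sum_{j\ge k}E_j$. From $\langle f,\phi\rangle_\lambda=0$ and the Cauchy–Schwarz inequality we get $\bar E_k\le C(\bar E_{k-q}-\bar E_k)$. Hence $\bar E_k\le\frac C{C+1}\bar E_{k-q}$, and
$$E_k\le C\bar b^{-1-2a}e^{-c(k-k_1)},\qquad k\ge k_1 .$$
The problem is invariant under $x\mapsto1-x$, so the same decay holds to the left of $\tau$. Now (A.2) gives (6), and also
$$b^q\sum_i|[w_\tau]_i|\,e^{c|x_i-\tau|/\bar b}\le C. \tag{A.3}$$

*Bias and variance.* By (A.1) the weights reproduce polynomials of degree at most $p$. Taylor's formula and (6) give the bias bound. With $s_0=s_{n+1}=0$ we also have
$$\sum_ts_t=1,\quad \max_t|s_t|\le\frac CN,\quad \sum_ts_t^2\ge\frac cN,\quad \sum_{t=0}^n|s_t-s_{t+1}|e^{c|t-n\tau|/N}\le\frac CN. \tag{A.4}$$
The lower bound holds because $O(N)$ of the weights already sum to at least $1/2$.

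Define $W_\tau(u)=Ns_t$ for $t-1<n\tau+Nu\le t$, $1\le t\le n$, and $W_\tau=0$ elsewhere. By self-similarity, $s'\Sigma_Hs=N^{-\nu}\|W_\tau\|_H^2$. We have $|W_\tau(u)|\le Ce^{-c|u|}$, and $\|f\|_H\le C(\|f\|_{L^1}+\|f\|_{L^2})$ for any $f$. Also, $\mathcal FW_\tau(0)=1$ and $\mathcal FW_\tau$ has a bounded derivative. Therefore $\|W_\tau\|_H\asymp1$.

The differences $s_t-s_{t+1}$ sum to zero. Summation by parts thus gives
$$\operatorname{var}\sum_ts_t\zeta_t=-\frac12\sum_{t,u}(s_t-s_{t+1})(s_u-s_{u+1})\operatorname{var}(\zeta_1+\dots+\zeta_{|t-u|}).$$
The same identity holds for $\sigma Z$. Subtracting the two and using A2 and (A.4), we obtain
$$\operatorname{var}\hat m_\lambda(\tau)=\sigma^2s'\Sigma_Hs+O(N^{-\nu-\rho})=\sigma^2N^{-\nu}\{\|W_\tau\|_H^2+O(N^{-\rho})\}. \tag{A.5}$$
This proves the lemma. ◇

**Proof of (7).** We have $\Pi(0)=1$ and $|\Pi(\mathrm i\omega)|^2=1+\omega^{2q}$. The function $F$ is a sum of decaying exponentials. It satisfies $F^{(j)}(0)=0$ for $j<p$, $F^{(p)}(0)=1$ and $\int_0^\infty F=1$. So $\Psi$ and $G$ have Laplace transforms $(-1)^pz^p/\Pi(z)$ and $1-z^q/\Pi(z)$. Parseval's identity and the beta integral give (7).

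Next, $|\mathcal FG|^2=2\operatorname{Re}\mathcal FG-(1+\omega^{2q})^{-1}$, so that $\int G^2=G(0)-\kappa_B$. Here $G(0)$ is minus the sum of the zeros of $\Pi$, which is $1/\sin\frac{\pi}{2q}$. Hence $\int G^2=2q\kappa_V$ for $H=1/2$. ◇

**Proof of Lemma 2.** For large $n$ we have $\bar b=b$. Let $\mathcal B$ be the cardinal B-spline of degree $p$ with support $[0,q]$. The map $f\mapsto\sum_jf(j)\mathcal B(\cdot-j)$ is a bijection of the polynomials of degree at most $p$ and commutes with integer shifts. Hence there are constants $\chi_0,\dots,\chi_p$ with sum one such that
$$Qf=\sum_j\sum_{k=0}^p\chi_kf\{(j+k)\delta\}\,\mathcal B(\cdot/\delta-j)$$
reproduces these polynomials. For $f\in C^q$ it follows that
$$|Qf-f|(x)\le C\delta^q\sup_{|u-x|\le C\delta}|f^{(q)}(u)|.$$
The jump $[Qf]_i$ is $\delta^{-p}$ times a $q$-th difference of the coefficients. Thus $\delta^{-1}[Qf]_i=\sum_k\chi_kf^{(q)}(\xi_{ik})$ with $|\xi_{ik}-x_i|\le q\delta$. Applying (A.1) to $Qf$ gives
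$$f(\tau)=\langle f,w_\tau\rangle_n+b^{2q}\sum_if^{(q)}(x_i)[w_\tau]_i+\mathcal E(f), \tag{A.6}$$
where
$$\mathcal E(f)=(f-Qf)(\tau)+\langle Qf-f,w_\tau\rangle_n+b^{2q}\sum_i\{\delta^{-1}[Qf]_i-f^{(q)}(x_i)\}[w_\tau]_i .$$

First take $f=m$, continued beyond $[0,1]$ by its Taylor polynomials of degree $q$. By (6) and (A.3), $\mathcal E(m)=O\{\delta^q+b^q\varpi(b)\}$. Since $\varpi(u)\le(1+u/b)\varpi(b)$, replacing $m^{(q)}(x_i)$ by $m^{(q)}(\tau)$ costs $O\{b^q\varpi(b)\}$. The jumps then telescope:
$$m_\lambda(\tau)-m(\tau)=b^{2q}m^{(q)}(\tau)\{w_\tau^{(p)}(0)-w_\tau^{(p)}(1)\}+O\{\delta^q+b^q\varpi(b)\}. \tag{A.7}$$

Next take $f(x)=\Phi\{(x-z)/b\}$. Here either $\Phi=W$ and $z\in(0,1)$, or $\Phi\in\{G,\Psi\}$, continued analytically, and $z=0$. In each case $|f^{(j)}(x)|\le Cb^{-j}e^{-c|x-z|/b}$ on $[-C\delta,1+C\delta]$ for $j\le2q-1$. This includes $j=q+1$, because $q\ge2$.

Consequently $\mathcal E(f)$ and $\langle f,w_\tau\rangle_n-\int_0^1fw_\tau$ are both $O(\Delta_ne^{-c|\tau-z|/b})$. The sum in (A.6) equals $\int f^{(q)}dw_\tau^{(p)}$. Integrating it by parts $q$ times yields
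$$f(\tau)=\int_0^1w_\tau\big\{f\,dx+(-1)^qb^{2q}df^{(2q-1)}\big\}+b^{2q}\sum_{j=0}^p(-1)^jf^{(q+j)}w_\tau^{(p-j)}\Big|_0^1+O(\Delta_ne^{-c|\tau-z|/b}). \tag{A.8}$$

The measure in braces is a point mass $b$ at $z$ for $W$, and it is zero for $G$ and $\Psi$. From $F^{(2q)}=(-1)^pF$, the initial values of $F$ and $\int_0^\infty F=1$, we get
$$G^{(2q-1)}(0)=(-1)^q,\qquad \Psi^{(q)}(0)=-1 .$$
All other derivatives of $G$ and $\Psi$ of orders $q,\dots,2q-1$ vanish at $0$. So the boundary term at $0$ in (A.8) is $bw_\tau(0)$ for $G$ and $b^qw_\tau^{(p)}(0)$ for $\Psi$. Bounding the remaining boundary terms by (6), we obtain
$$|bw(\tau,z)-W\{(\tau-z)/b\}|\le C(\Delta_n+e^{-c\tau^\circ/b})e^{-c|\tau-z|/b}, \tag{A.9}$$
$$|bw(0,\tau)-G(\tau/b)|+|b^qw_\tau^{(p)}(0)-\Psi(\tau/b)|\le C\Delta_ne^{-c\tau/b}. \tag{A.10}$$

By reflection, $w_\tau^{(p)}(1)=(-1)^pw_{1-\tau}^{(p)}(0)$. Inserting (A.10) into (A.7) proves (8). Further, (A.9) and (A.10) give $\|W_\tau-W\|_H\le C(\Delta_n+e^{-c\tau^\circ/b})$ and $\|W_0-G\|_H\le C\Delta_n$. The variance formulas follow from (A.5) and reflection. ◇

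**Proof of (11).** Take block length $l\in\{L,2L\}$. By A1, (2) and self-similarity, whp the differences of the block sums equal
$$\sigma l^H(Z_{j+1}^\circ-Z_j^\circ)+O(n^\vartheta l^{H-\rho})$$
uniformly in $j$, where $Z^\circ$ has the law of $Z$. The Gaussian differences have variance $4-4^H$ and covariances $O(|j|^{-\nu})$ at lag $j$. Their average square therefore has variance $O(n^{-c})$. For small $\vartheta$ we get
$$\hat V_l=\sigma^2(4-4^H)l^{2H}\{1+O_p(n^{-c})\},$$
which implies (11). ◇

**Proof of Theorem 1.** Let $P_0$ be the projection on the polynomial columns of $T$. Let $T_1$ consist of the other columns, multiplied by $I-P_0$. Then
$$S_\lambda=P_0+T_1(T_1'T_1+\lambda I)^{-1}T_1' .$$
So the $S_\lambda$ commute, and their eigenvalues lie in $[0,1]$ and do not increase with $\lambda$. Hence $B$ is nondecreasing and $V$ is nonincreasing.

i) Fix $A>1$ and let $b/b_0\in[1/A,A]$. By A3, $\Delta_n=O(n^{-c})$ and $\delta^q\le n^{-1/2}=O(n^{-c}b_0^{q+1/2})$. By A1′, $\varpi(b)=O(b)$. Lemma 2 gives, uniformly,
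$$B=\kappa_BJb^{2q+1}\{1+O(n^{-c})\},\qquad V=\sigma^2\kappa_V(nb)^{-\nu}\{1+O(n^{-c})\}.$$
With $u=b/b_0$ this means
$$\frac{M(\lambda)}{M(\lambda_0)}=\frac{\nu u^{2q+1}+(2q+1)u^{-\nu}}{2q+1+\nu}+O(n^{-c}). \tag{A.11}$$
The fraction on the right is at least $1+c(u-1)^2$ on $[1/A,A]$. For large $A$, monotonicity of $B$ and $V$ gives $M\ge2M(\lambda_0)$ outside this range. So every $\lambda$ with $M(\lambda)\le\{1+O(n^{-c})\}M(\lambda_0)$ satisfies $\lambda/\lambda_0=1+O(n^{-c/2})$.

ii) We first bound the effect of $R$. Work on the event (2) with exponent $\vartheta_1$, and put
$$\bar R_\lambda=n^{\vartheta_1}(N^{-\nu/2-\rho}+n^{-1/2}).$$
Sum by parts within blocks of $\lceil N\rceil$ indices and use (6). This shows that $f(\tau)=s(\tau)'R$ and $\bar b\,df/d\tau$ are bounded by $C\bar R_\lambda$. A second summation by parts bounds $\langle f,R\rangle_n$. Thus, simultaneously for all $\lambda$ with $N\ge N_0$,
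$$\sup_\tau|s(\tau)'R|\le C\bar R_\lambda,\qquad \langle R,S_\lambda R\rangle_n\le C\bar R_\lambda^2. \tag{A.12}$$

Put $M_+=M+n^{-\nu+\vartheta}$. Call a quantity negligible if whp it is $O(n^{-c}M_+)$ uniformly on $\Lambda$. On $\Lambda$ we have $N\ge\sqrt n$ and $M\ge cN^{-\nu}$. So $\bar R_\lambda^2$ is negligible if $\vartheta_1<\min(\vartheta,\rho)/4$.

Let $S=S_\lambda$, $\bar S=2S-S^2$ and $U=\sigma Z+R$. Then
$$\|\tilde y-S\tilde y\|_n^2-\|U\|_n^2=B+2\langle(I-S)^2m,U\rangle_n-\langle U,\bar SU\rangle_n .$$
The autocovariances $\gamma_H$ of $Z$ satisfy $\sum_{|l|\le L}|\gamma_H(l)|\le CL^{1-\nu}$. Hence $\|\Sigma_H\|\le Cn^{1-\nu}$ and, by (6), $n^{-1}\operatorname{tr}(S\Sigma_H)\le CN^{-\nu}$. Note that $|\Lambda|\le n$, $0\le\bar S\le I$ and $\bar S\le2S$. The following four terms are negligible.

(a) The variable $\langle(I-S)^2m,Z\rangle_n$ is centred normal with variance at most $Cn^{-\nu}B$. By a union bound it is $O\{(n^{-\nu}B\ln n)^{1/2}\}$.

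(b) The variable $\langle Z,\bar SZ\rangle_n$ is a weighted sum of independent $\chi_1^2$ variables. The weights are non-negative, at most $Cn^{-\nu}$, and sum to at most $CN^{-\nu}$. By Bernstein's inequality, its deviation from $n^{-1}\operatorname{tr}(\bar S\Sigma_H)$ is $O\{(n^{-\nu}N^{-\nu})^{1/2}\ln n\}$.

(c) By (A.12), (b) and the Cauchy–Schwarz inequality, $\langle U,\bar SU\rangle_n-\sigma^2\langle Z,\bar SZ\rangle_n=O(\bar R_\lambda^2+\bar R_\lambda M_+^{1/2})$.

(d) The formula $2\gamma_H(l)=|l+1|^{2H}-2|l|^{2H}+|l-1|^{2H}$ and (11) give, whp, $|\hat\sigma^2\gamma_{\hat H}(l)-\sigma^2\gamma_H(l)|\le n^{-c}(1+|l|)^{-\nu}$ for all $|l|\le n$. By (6), replacing $(\hat\sigma,\hat H)$ with $(\sigma,H)$ changes $\mathcal C$ by $O(n^{-c}N^{-\nu}\ln n)$.

By (A.5), $\sigma^2n^{-1}\operatorname{tr}(S^2\Sigma_H)-V$ is negligible as well. Up to negligible terms we therefore have
$$\mathcal C(\lambda)-\|U\|_n^2=M(\lambda)+2\langle(I-S_\lambda)^2m,R\rangle_n .$$
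For two penalties with smoother matrices $S_1$ and $S_2$, the last inner products differ by
$$\langle(2I-S_1-S_2)m,(S_2-S_1)R\rangle_n .$$
By (A.12) this is $O[n^{-c}\{M_+(\lambda_1)+M_+(\lambda_2)\}]$. Comparing $\hat\lambda$ with a minimizer of $M$ on $\Lambda$ proves ii).

iii) The grid contains a point with $|b-b_0|\le1/n$. For small $\vartheta$ we have $n^{-\nu+\vartheta}=O\{n^{-c}M(\lambda_0)\}$. So ii) and (A.11) give $M(\hat\lambda)\le(1+n^{-c})M(\lambda_0)$ whp. The conclusion of the proof of i) now applies. ◇

**Remark A.1.** *Suppose $T'T$ is invertible and let $D_1=(T'T)^{-1}D$, which has $K$ positive eigenvalues. Whatever pilot estimates are inserted, formula (10) of FH20 gives a penalty*
$$\lambda\le\operatorname{tr}D_1/\operatorname{tr}(D_1^2)\le K/\operatorname{tr}D_1 .$$
*By Jensen's inequality, $\operatorname{tr}S_\lambda\ge K/(1+\lambda\operatorname{tr}D_1/K)\ge K/2$. If $N\ge N_0$, then (6) gives $\operatorname{tr}S_\lambda\le C/\bar b$, so $\bar b=O(1/K)$. This is also true if $N<N_0$, because $K<n$. Under A1′, A2 and A3 it follows that $\lambda/\lambda_{\rm opt}\to0$.*

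**Proof of Theorem 2.** The bounded density and the finite variance imply that $\varsigma_t$ has moments of all orders.

i) *Case (G).* In the usual Markov representation $X_t=A_tX_{t-1}+B_t$, the variable $h_t^{\iota/2}$ is a coordinate of $X_t$. The pair $(A_t,B_t)$ is a function of $\varepsilon_t$ with a finite moment of order $2/\iota$.

We argue as in Berkes et al. (2003). Choose $l$ with $E\ln\|A_l\cdots A_1\|<0$. Then $E\|A_l\cdots A_1\|^s<1$ for all sufficiently small $s\in(0,1]$. So $E\|A_t\cdots A_1\|^s$ decays geometrically, and $E\|X_0\|^s<\infty$. Since $X_t-X_t^*=A_t\cdots A_1(X_0-X_0^*)$, the moment $E\|X_t-X_t^*\|^s$ also decays geometrically.

For $x,x^*\ge\alpha_0$ and $k\ge1$ we have $|\ln x-\ln x^*|^k\le C|x-x^*|^s$. Hence $\zeta_t$ satisfies the hypothesis of (R1), which gives (2). The autocovariances decay geometrically, so $\operatorname{var}(\zeta_1+\dots+\zeta_L)=\sigma^2L+O(1)$.

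To see that $\sigma>0$, condition on the signs of all $\varepsilon_t$. Then $\sum_{t\le L}\eta_t$ and $\sum_{t\le L}\varsigma_t$ are nondecreasing functions of the independent variables $|\varepsilon_t|$. By Harris' inequality their conditional covariance is non-negative. Thus $\sigma^2\ge E\operatorname{var}(\varsigma_1\mid\operatorname{sign}\varepsilon_1)>0$.

*Case (E), geometric decay.* Put $g_t=g(\varepsilon_t)$. The covariance matrix of $(g_1,\varsigma_1)$ is nonsingular. Indeed, $\varepsilon_1$ has a density and takes both signs, and on each half-line $g$ is affine while $\ln x^2$ is strictly concave. Now (R1) applies directly, with $\sigma^2=\operatorname{var}(\varsigma_1+g_1\sum_j\psi_j)>0$.

*Case (E), long memory.* We couple the innovations, as do Konstantopoulos and Sakhanenko (2004). Let $I=\{u+1,\dots,u+L\}$ and $\psi_j=0$ for $j\le0$. Then
$$\sum_{t\in I}\eta_t=\sum_ka_kg_{u-k},\qquad a_k=\psi_{k+1}+\dots+\psi_{k+L}.$$
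Put $f(x)=(c_\psi/d)\{(x+L)_+^d-x_+^d\}$. For $x\in[k,k+1)$, the difference $a_k-f(x)$ is zero if $k<-L$, is $O(1)$ if $|k|\le L$, and is $O(Lk^{d-2})$ if $k>L$. Also $a_k-a_{k-1}=\psi_{k+L}-\psi_k$. For $\vartheta<1/2$ it follows that
$$\int\{a_{\lfloor x\rfloor}-f(x)\}^2dx\le CL,\qquad \sum_k|a_k-a_{k-1}|(n+|k|)^\vartheta\le Cn^\vartheta L^d. \tag{A.13}$$

Apply (R1) to the i.i.d. sequence $g_t$ in both time directions. This gives a two-sided Brownian motion $\mathbb B$. Let $\sigma_g^2=Eg_1^2$. By summation by parts and the second bound in (A.13),
$$\sum_{t\in I}\eta_t=\sigma_g\int a_{\lfloor u-x\rfloor}\,d\mathbb B(x)+O(n^\vartheta L^d)\quad\text{a.s., uniformly in }I.$$
By the Mandelbrot–Van Ness representation, $\sigma_g\int f(u-x)\,d\mathbb B(x)=\sigma\sum_{t\in I}Z_t$. Here $H=d+1/2$, and $\sigma>0$ and $Z$ do not depend on $I$.

By the first bound in (A.13), the two integrals differ by a centred normal variable with variance $O(L)$. Rosenthal's inequality gives $E|\sum_{t\in I}\varsigma_t|^k\le C_kL^{k/2}$ for all $k\ge2$. A union bound over the at most $n^2$ intervals proves (2) with $\rho=d$. The first bound in (A.13) also shows that $\sum_{t\in I}\zeta_t$ has standard deviation $\sigma L^H+O(L^{1/2})$, which is A2.

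ii) By Burkholder's inequality and A5, $E|\sum_t(r_t-\mu)|^{2s}\le Cn$ for $1/2<s<1$. Together with the negative moments in A5, this shows that for every $\vartheta>0$, whp,
$$|\bar r-\mu|\le a:=n^{-1/2+\vartheta},\qquad \min_t\sqrt{v(\tau_t)h_t}\ge n^{-\vartheta}.$$
Given the innovations before time $n$, each $r_t-\bar r$ is affine in $\varepsilon_n$. Its slope is at least $c\sqrt{h_n}/n$ in absolute value. Hence $P(|r_t-\bar r|\le n^{-4})\le Cn^{-3}$. Likewise $P(|r_t-\mu|\le n^{-4})\le Cn^{-4}$. So whp all these distances exceed $n^{-4}$.

If $|r_t-\mu|\ge2a$, then $|\hat y_t-y_t|\le4a/|r_t-\mu|$. Otherwise both distances lie in $[n^{-4},3a]$, and $|\hat y_t-y_t|\le C\ln n$. In both cases
$$|\hat y_t-y_t|\le C\,Y_t\ln n,\qquad Y_t=\min(1,n^{-1/2+2\vartheta}/|\varepsilon_t|).$$
The $Y_t$ are i.i.d., with $EY_1\le Cn^{-1/2+2\vartheta}\ln n$ and $Ee^{Y_1}\le e^{2EY_1}$. Thus $\sum_{t\in I}Y_t\le2|I|EY_1+3\ln n$ for all intervals $I$, with probability at least $1-1/n$. Whp, for all $I$,
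$$\sum_{t\in I}|\hat y_t-y_t|\le Cn^{2\vartheta}(1+|I|n^{-1/2})\ln^2n .$$
The coupling in i) extends to the returns through their conditional law given $\zeta$. As $\vartheta$ is arbitrary, (2) holds for $\hat y_t$. ◇

**Proof of Theorem 3.** i) Write $\|s\|^2=\sum_ts_t^2$. By (A.4), both $\max_t|s_t|$ and $\sum_t|s_t-s_{t+1}|$ are $o(\|s\|)$.

In case (G), the geometric bounds in the proof of Theorem 2 give Gordin's decomposition
$$\zeta_t=D_t+U_{t-1}-U_t,\qquad U_t=\sum_{j\ge1}E(\zeta_{t+j}\mid\varepsilon_t,\varepsilon_{t-1},\dots).$$
The $D_t$ are stationary martingale differences with $ED_t^2=\sigma^2>0$. Both $D_t$ and $U_t$ have finite fourth moments. Summation by parts shows that $\sum_ts_t(U_{t-1}-U_t)=o(\|s\|)$ in $L^2$.

As $D_t^2$ is a square integrable function of the i.i.d. innovations, its autocovariances tend to zero. For any $k$,
$$\operatorname{var}\Big(\sum_t\frac{s_t^2D_t^2}{\|s\|^2}\Big)\le C(2k+1)\max_t\frac{s_t^2}{\|s\|^2}+\sup_{l>k}|\operatorname{cov}(D_0^2,D_l^2)|.$$
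So $\sum_ts_t^2D_t^2/\|s\|^2\to\sigma^2$ in probability. Also $\sum_ts_t^4ED_t^4=o(\|s\|^4)$. The martingale central limit theorem gives (16).

In case (E), put $s_u=0$ for $u\le0$. Then
$$\sum_ts_t\zeta_t=\sum_{u\le n}(a_ug_u+s_u\varsigma_u),\qquad a_u=\sum_ts_t\psi_{t-u}.$$
The summands are independent. Since $(g_1,\varsigma_1)$ has a nonsingular covariance matrix, the variance is of exact order $\sum_u(a_u^2+s_u^2)\ge\|s\|^2$. For any $k$,
$$\max_u|a_u|\le\max_t|s_t|\sum_{j\le k}|\psi_j|+\|s\|\Big(\sum_{j>k}\psi_j^2\Big)^{1/2}.$$
Hence $\max_u|a_u|=o(\|s\|)$, and Lindeberg's condition holds.

ii) Suppose that $N$ is bounded along a subsequence. By (6) and (A.4), $\sum_t|s_t|\le C$, the variance is bounded, and some weight satisfies $s_u\ge c$. Choose $x_0>0$ such that the density of $\varepsilon_1$ is bounded away from zero on $(0,2x_0)$. Write
$$\sum_ts_t\zeta_t=s_u\ln\varepsilon_u^2+\Xi(\varepsilon_u),$$
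where the random function $\Xi$ is independent of $\varepsilon_u$. We claim that $E\sup_{0<x\le x_0}|\Xi(x)|\le C$.

In case (E) this holds because $\Xi(x)-\Xi(x_0)=a_u\{g(x)-g(x_0)\}$ and $|a_u|\le C$. In case (G), let $h_t(x)$ be $h_t$ with $\varepsilon_u$ set to $x$. Then $\alpha_0^{2/\iota}\le h_t(x)\le h_t(x_0)$ for $0<x\le x_0$. Further, $h_t(x_0)\le h_t$ on the event $\{\varepsilon_u>x_0\}$, which has positive probability and is independent of $h_t(x_0)$. So $E|\ln h_t(x_0)|\le C$, and the claim follows.

With probability at least $1/2$, then, $\sup_{0<x\le x_0}|\Xi(x)|\le C$. Independently of this, $0<\varepsilon_u<e^{-C_1z}$ has probability at least $ce^{-C_1z}$ for large $z$. Choose $C_1$ large. For all large $z$, uniformly along the subsequence, the left side of (16) is then below $-z$ with probability at least $ce^{-C_1z}$. This exceeds the normal tail for large fixed $z$, so (16) fails.

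iii) The remainder in (8) is $o(b^q)$. The main term is $o(b^q)$ for fixed $\tau\in(0,1)$, and it is $-b^qm^{(q)}(1)+o(b^q)$ at $\tau=1$. Combine this with i), Theorem 2 i) and the variance formulas of Lemma 2. ◇

**Proof of Theorem 4.** i) Let $N$ and $\bar b$ belong to $\lambda_n$. By the hypothesis and (11), there is a sequence $u_n\ge1/n$ with $u_n\ln n\to0$ such that whp $(\tilde\lambda,\hat H)$ lies in
$$\Theta_n=\{(\lambda,H_1):\ |\ln(\lambda/\lambda_n)|\le u_n,\ |H_1-H|\le u_n,\ H_1\ge1/2\}.$$

*A Gaussian field.* For the weights at penalty $\lambda$, put $f_{\tau,\lambda}(x)=Ns_t(\tau)$ if $t-1<Nx\le t$, $1\le t\le n$, and zero elsewhere. Differentiating (A.1) gives
$$\partial w(\tau,x)/\partial\ln\lambda=\langle w_\tau,w_x\rangle_n-w(\tau,x),$$
which again satisfies (6). Hence $f_{\tau,\lambda}$, $\bar b\,\partial_\tau f_{\tau,\lambda}$ and $\partial f_{\tau,\lambda}/\partial\ln\lambda$ have bounded $L^1$ norm and bounded total variation. Their Fourier transforms are thus at most $C/(1+|\omega|)$ in modulus. It follows that
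$$k_{\tau,\lambda,H_1}(\omega)=\sqrt{c_{H_1}}\,|\omega|^{1/2-H_1}\mathcal Ff_{\tau,\lambda}(\omega)$$
is a Lipschitz function of $(\tau/\bar b,\ln\lambda,H_1)$ with values in $L^2$. The Lipschitz constant is bounded on $[0,1]\times\Theta_n$, uniformly in $n$. As in the proof of Lemma 1,
$$\|k\|_{L^2}\asymp1,\qquad s(\tau)'\Sigma_{H_1}s(\tau)=N^{2H_1-2}\|k_{\tau,\lambda,H_1}\|_{L^2}^2. \tag{A.14}$$

Regard $L^2$ as a real Hilbert space, and let $X(\tau,\lambda,H_1)$ be the value of an isonormal Gaussian process at $k/\|k\|_{L^2}$. For fixed $H_1$, this field has the law of $s(\tau)'Z^*/\{s(\tau)'\Sigma_{H_1}s(\tau)\}^{1/2}$ with $Z^*\sim\mathcal N(0,\Sigma_{H_1})$, jointly in $(\tau,\lambda)$.

Put $X_0(\tau)=X(\tau,\lambda_n,H)$. In the canonical metric, the covering numbers at radius $u\le1$ are at most $(Cn/u)^3$. The standard deviation of $X-X_0$ is at most $Cu_n$. Dudley's entropy bound gives $E\sup|X_0|\le C\sqrt{\ln n}$ and
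$$E\sup_{[0,1]\times\Theta_n}|X(\tau,\lambda,H_1)-X_0(\tau)|\le Cu_n\sqrt{\ln n}=o(1/\sqrt{\ln n}). \tag{A.15}$$

*The studentized process.* Realize $X(\cdot,\cdot,H)$ through the vector $Z$ of A2′. For all $\lambda$,
$$\hat m_\lambda(\tau)-m_\lambda(\tau)=\sigma s(\tau)'Z+s(\tau)'R .$$
By (A.12), whp and uniformly on $[0,1]\times\Theta_n$,
$$N^{\nu/2}|s(\tau)'R|\le Cn^{\vartheta_1}\{N^{-\rho}+(N/n)^{1/2}\}=O(n^{-c}),$$
if $\vartheta_1$ is small. By (11), (A.14) and the Lipschitz property,
$$\widehat{\rm se}(\tau)=\sigma\{s(\tau)'\Sigma_Hs(\tau)\}^{1/2}\{1+O_p(n^{-c})\}$$
uniformly in $\tau$. As (A.15) is uniform in $\lambda$, it applies at the random value $\tilde\lambda$. We conclude that
$$\sup_{\tau\in[0,1]}\Big|\frac{\hat m_{\tilde\lambda}(\tau)-m_{\tilde\lambda}(\tau)}{\widehat{\rm se}(\tau)}-X_0(\tau)\Big|=o_p(1/\sqrt{\ln n}). \tag{A.16}$$
Each $X_0(\tau)$ is standard normal, so (17) follows.

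*Coverage.* Let $\mathsf F_n$ be the distribution function of $\sup_{\mathcal T}|X_0|$. By (R2) it is Lipschitz with constant $C\sqrt{\ln n}$. So any variable within $o_p(1/\sqrt{\ln n})$ of this supremum has a distribution function that differs from $\mathsf F_n$ by $o(1)$, uniformly.

By (A.16), this applies to the supremum over $\mathcal T$ of the absolute studentized process. By (A.15), it also applies to $\sup_{\mathcal T}|X(\cdot,\lambda,H_1)|$, uniformly on $\Theta_n$. Let $c_n^-$ and $c_n^+$ be the infimum and supremum over $\Theta_n$ of the $(1-\alpha)$-quantiles of the latter. Then $\mathsf F_n(c_n^\pm)\to1-\alpha$, and $c_n^-\le\hat c_\alpha\le c_n^+$ whp. This proves (18).

ii) By Lemma 1, $\sup_\tau|m_\lambda-m|=O(\bar b^q)=o(N^{-\nu/2}/\sqrt{\ln n})$ uniformly on $\Theta_n$. So (A.16) holds with centre $m$, and the rest of the argument is unchanged.

iii) By Theorem 1 iii), the hypothesis holds with $\lambda_n=\lambda_0$. Here $N=nb_0$ and $N^{-\nu/2}\asymp b_0^{q+1/2}$. For $\tau^\circ\ge b_0\ln^2n$, formula (8) and A3 give, uniformly on $\Theta_n$,
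$$m_\lambda(\tau)-m(\tau)=O(n^{-1/2}+b_0^{q+1})=O(n^{-c}N^{-\nu/2}).$$
So (A.16) holds on $\mathcal T$ with centre $m$.

iv) For degree $p+1$, the stated penalty corresponds in (5) to $b=\hat b=b_0\{1+O_p(n^{-c})\}$. Condition A1′ implies A1 for this degree. Moreover,
$$b_0^{q+1}(nb_0)^{\nu/2}\sqrt{\ln n}\asymp\sqrt{b_0\ln n}\to0 .$$
Thus part ii), applied with degree $p+1$, completes the proof. ◇
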